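# Worst-case Performance of the Cross-Entropy Method and Covariance Matrix Adaptation on Quasi-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy method and the covariance matrix adaptation evolution strategy (CMA-ES) optimize a black box by repeatedly fitting a Gaussian to its best samples. They use only rankings, so their natural class of objectives is the quasi-convex one. We prove that both reach any prescribed sublevel set of a quasi-convex function without plateaus in polynomial time, with no continuity or growth assumption. If the target has probability $e^{-L}$ under the initial Gaussian in $\mathbb R^d$, the smoothed cross-entropy method needs $\tilde O(d(d+L)^2)$ evaluations, even with three samples per round. With $d$ samples per round, it needs $\tilde O((d+L)^2)$ rounds. In the large-population limit and for $L\ge d$, both this number of rounds and the smoothing rate $\tilde\Theta(1/L)$ are optimal for the method up to logarithmic factors. For rank-$\mu$ CMA-ES, we obtain a polynomial bound on bounded domains, with equal weights and a polynomially large population.

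## 1 Introduction

Gaussian search with rank-based selection is a standard tool when gradients are unavailable. Its best-known forms are the cross-entropy method [1, 2] and CMA-ES [3], whose rank-$\mu$ update is a natural gradient step [4]. Applications in machine learning include policy search and planning with learned models [5, 6, 7].

In round $t$, the cross-entropy method draws $N$ points from $P_t=\mathcal N(m_t,C_t)$. It keeps the $\mu$ points $x_1,\dots,x_\mu$ with the smallest objective values, called the *elites*. Writing $\bar x$ for their average, it sets

$$
m_{t+1}=\bar x,\qquad C_{t+1}=(1-\eta)C_t+\frac{\eta}{\mu-1}\sum_{i=1}^{\mu}(x_i-\bar x)(x_i-\bar x)^\top . \tag{1}
$$

The covariance can collapse before the mean reaches a good region, even for a linear objective [8]. A common remedy is to update the covariance more slowly than the mean [2], that is, to take the smoothing rate $\eta$ small.

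The update depends on the objective only through its sublevel sets. It is therefore natural to ask whether convexity of these sets suffices for polynomial running time. This question does not reduce to convex optimization, since even a continuous quasi-convex function need not be a monotone transformation of a convex one [9].

Convergence results for the cross-entropy method include discrete problems [10] and variants with importance weights and growing samples [11]. For CMA-ES, a convergence proof that respects the working principle of the algorithm is described as an open problem in [12]. Asymptotic linear convergence on ellipsoidal functions was then proved in [13]. A related strategy that estimates curvature from function values converges linearly on convex quadratics [14]. Guarantees for broader classes assume a covariance of bounded condition number [15], adapt only a step size [16], or use function values and smoothness [17]. Quasi-convex problems can be solved by purpose-built methods, such as random-walk cutting planes [18] and, under smoothness, normalized descent from comparisons [19]. We know of no polynomial bound for the cross-entropy method or CMA-ES on this class.

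We establish such bounds for both. For the cross-entropy method, the bound depends on the objective only through the dimension and the initial probability of the target. We also determine, in the large-population limit and up to logarithmic factors, how small the smoothing rate must be.

The main difficulty is that quasi-convexity provides no pull toward the optimum. The sublevel sets may be cones with a common apex at the optimum, and then the mean moves away from it. We control this retreat with two inequalities for a Gaussian restricted to a convex set. One shows that selection always removes a definite amount of variance. The other limits the variance removed in the direction of any point of the set. Together, they show that the determinant of the covariance decays exponentially, while the Mahalanobis distance to the target stays polynomial. CMA-ES can also increase the determinant, and needs a further argument that tracks the volume of the selected region.

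Several ingredients have precedents. The final volume comparison is that of the ellipsoid method. Mahalanobis potentials for Gaussian search appear in bandit convex optimization [20], and dilations of Gaussians are used for star-convex functions in [21]. The lower bound on the removed variance follows the in-radius and isoperimetry argument for convex influences [22]. Lemma 5 is a quantitative form of the quantile improvement property in [23].

Section 2 formulates the problem and Section 3 describes the algorithms. Section 4 gives the upper bounds and Section 5 the lower bound. Section 6 concludes, and the appendices prove the lemmas.

We write $\gamma$ for the standard Gaussian measure and $\varphi$ for its density. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The constants $c,c_0,c_1,c_2$ and those in $O(\cdot)$ are absolute. The notation $\tilde O$ hides powers of $\log(d+L)$.

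## 2 Problem Formulation

Let $f:\mathbb R^d\to\mathbb R$ be an objective and $P_0=\mathcal N(m_0,C_0)$ a nondegenerate initial distribution. The target is a sublevel set $S=\{f\le f_0\}$. The algorithms do not know $f_0$. We assume throughout that

1. every sublevel set of $f$ is convex;
2. every level set $\{f=v\}$ with $v>f_0$ has Lebesgue measure zero;
3. $P_0(S)\ge e^{-L}$.

The second condition excludes plateaus, on which rankings carry no information. The parameter $L$ measures the accuracy sought. For example, suppose that $S$ contains a ball of radius $r$ that lies within distance $R$ of $m_0$. With $C_0=(R^2/d)I$, one may take $L=d\log(3R/r)$.

The conditions cover every finite convex function whose target has nonempty interior. They also cover constraints. To minimize $g$ subject to $h\le0$, where $g$ and $h$ are quasi-convex without plateaus, put $f=\arctan g$ on the feasible set and $f=2+h$ elsewhere. This is the usual rule of ranking feasible points first.

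A round is *successful* if at least $\mu+1$ of its samples lie in $S$. All its elites, and hence their average, then lie in $S$. We measure performance by the time of the first successful round.

In the proofs we may assume that *all* level sets are null. To arrange this, replace $f(x)$ on $S$ by $f_0-1/(1+\|x\|)$. This preserves the three conditions and changes no elite set before the first successful round.

## 3 Search Policies

Rank-$\mu$ CMA-ES with equal weights differs from (1) in two ways. It has a learning rate $\alpha$ for the mean, and it measures the spread of the elites about the old mean:

$$
m_{t+1}=m_t+\alpha(\bar x-m_t),\qquad C_{t+1}=(1-\eta)C_t+\frac{\eta}{\mu}\sum_{i=1}^{\mu}(x_i-m_t)(x_i-m_t)^\top . \tag{2}
$$

This is the version without evolution paths or separate step-size control, as in [4].

> **Algorithm 1: Gaussian search with elite selection**
>
> Input: $m_0$, $C_0$, integers $2\le\mu<N$, and the learning rates.
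>
> For $t=0,1,2,\dots$:
> 1. Draw $N$ independent points from $P_t=\mathcal N(m_t,C_t)$.
> 2. Keep the $\mu$ points with the smallest values of $f$.
> 3. Update $(m_t,C_t)$ by (1) or by (2).

The *population limit* of (1) has an elite fraction $p\in(0,1)$. It replaces the sample mean and covariance by the exact mean and covariance of $P_t$ restricted to a sublevel set of probability $p$.

## 4 Theoretical Performance Guarantees

We begin with the cross-entropy method. Put

$$
n=1+\frac d\mu,\qquad \kappa=\frac{(\mu+1)(N-\mu)}{(N+1)(N+2)}\le\frac14 .
$$

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $\delta\in(0,1)$ and $\eta\in(0,1/e]$, and put $\ell=\log(1/\eta)$ and $V=L+d\ell$. Suppose that*

$$
\eta\,\ell\,V\le c\,\kappa\delta/n. \tag{3}
$$

*Then, with probability at least $1-\delta$, Algorithm 1 with update (1) has a successful round among its first*

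$$
T=\lceil 10V/(\kappa\eta)\rceil
$$

*rounds. In particular, $m_t\in S$ for some $t\le T$.*

Take $N\ge3$, $\mu=\lceil N/2\rceil$, $\delta=1/2$, and the largest $\eta$ allowed by (3). Then $\kappa\ge3/20$, and

$$
T=\tilde O\big((1+d/N)(d+L)^2\big),\qquad NT=\tilde O\big((N+d)(d+L)^2\big).
$$

For the ball example of Section 2 and $N=O(d)$, this is $\tilde O(d^3\log^2(3R/r))$ evaluations. The bound gives a linear parallel speed-up for populations up to order $d$. Keeping the best point of $k$ independent runs reduces the failure probability to $2^{-k}$.

The factor $V$ appears twice for different reasons. The log-determinant must fall by order $V$, which takes order $V/\eta$ rounds. Meanwhile, the Mahalanobis distance to the target can grow to order $\sqrt{nV/\eta}$. This must remain below $1/\eta$, the distance the mean can travel before the variance along its path collapses.

*Proof.* We use three lemmas, which are proved in the appendices. Both updates commute with affine changes of coordinates, so assume that $m_0=0$ and $C_0=I$. Let $A_t=C_t^{1/2}$ and

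$$
Q_t(y)=\|A_t^{-1}(y-m_t)\|^2 .
$$

The density of $P_0$ is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $2^d$. Hence

$$
P_0(Q_t\le s)\le s^{d/2}(\det C_t)^{1/2}\qquad(s\ge0). \tag{4}
$$

Let $v_t$ be the $(\mu+1)$-st smallest objective value in round $t$. Put $K_t=\{f<v_t\}$ and $p_t=P_t(K_t)$. The set $K_t$ is convex. Round $t$ is successful exactly when $v_t\le f_0$, and otherwise $S\subseteq K_t$. Let $\mathscr G_t$ be the sigma-field generated by $v_t$ and all earlier rounds.

**Lemma 1.** *The variable $p_t$ has law $\mathrm{Beta}(\mu+1,N-\mu)$ and is independent of the earlier rounds. In particular, $\mathbb E[p_t(1-p_t)]=\kappa$. Given $\mathscr G_t$, the elites, listed in the order drawn, are independent with law $P_t(\cdot\mid K_t)$.*

The next lemma describes this conditional law in standardized coordinates.

**Lemma 2.** *Let $K$ be convex with $p=\gamma(K)\in(0,1)$, and let $Z\sim\gamma(\cdot\mid K)$. Define*

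$$
b=\mathbb EZ,\qquad B=I-\operatorname{Cov}(Z),\qquad \beta=\operatorname{tr}B,\qquad D(a)=\beta+\langle b,a-b\rangle .
$$

*For $a\in K$, write $u=a-b$. There is a constant $c_0\ge2$ such that the following hold.*

*(i) $0\preceq B\preceq I$, and $\mathbb Ee^{\langle w,Z-b\rangle}\le e^{\|w\|^2/2}$ for every $w$.*

*(ii) $\beta\ge\min(p,1-p)$.*

*(iii) $D(a)\ge0$, and $\|u\|^2=\|a\|^2+2\beta-2D(a)-\|b\|^2$.*

*(iv) If $M\ge\max(\|a\|^2,2d)$ and $\lambda=c_0\sqrt{\log M}$, then*

$$
u^\top Bu\le\|u\|\,\big(\lambda D(a)+\lambda\beta+1\big).
$$

Part (iv) is the central estimate. It says that a large loss of variance toward $a$ must be accompanied by a large $D(a)$ or a large $\beta$. The first brings the mean closer to $a$, by (iii), and the second lowers the determinant. Write $b_t,B_t,\beta_t$ for the quantities of Lemma 2 for the set $A_t^{-1}(K_t-m_t)$.

**Lemma 3.** *Consider update (1) with $\eta\le1/2$. Let $M\ge2d$ satisfy $2c_0^2\eta^2M\log M\le1$. On the event that $y\in K_t$ and $Q_t(y)\le M$,*

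$$
\mathbb E[Q_{t+1}(y)\mid\mathscr G_t]\le Q_t(y)+3\beta_t+132n .
$$

*Moreover, in every round,*

$$
\log\det C_{t+1}\le\log\det C_t-\eta\beta_t+\eta\zeta_t,
$$

*where $\zeta_t$ is $\mathscr G_{t+1}$-measurable, $\mathbb E[\zeta_t\mid\mathscr G_t]=0$, and $\mathbb E[\zeta_t^2\mid\mathscr G_t]\le32dn$.*

Take $M=1/(4c_0^2\eta^2\ell)$. Then $\log M\le2\ell$, and (3) gives $M\ge2d$ when $c$ is small. So Lemma 3 applies. Since $T\le11V/(\kappa\eta)$, condition (3) also gives

$$
nT/M\le44c_0^2c\,\delta,\qquad \eta\le\eta n/\kappa\le c\,\delta. \tag{5}
$$

Draw $y\sim P_0(\cdot\mid S)$ independently of the run, and include it in every $\mathscr G_t$. By Jensen's inequality,

$$
\exp(\mathbb E\|y\|^2/4)\le e^L\int e^{\|z\|^2/4}\,d\gamma=e^L2^{d/2}.
$$

Thus $\mathbb EQ_0(y)\le4V\le T$.

Let $H_t=\sum_{s<t}\beta_s$. Let $\tau$ be the first $t$ such that round $t$ is successful, or $H_t\ge\kappa T/2$, or $t=T$. This stopping time does not depend on $y$, and $H_\tau\le\kappa T/2+d\le T/3$. We bound the probabilities of four events.

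First, let $E_1=\{\sum_{t<T}p_t(1-p_t)<\kappa T/2\}$. The summands are independent, with mean $\kappa$ and variance at most $\kappa/4$. Chebyshev's inequality gives $\mathbb P(E_1)\le1/(\kappa T)\le\eta$.

Second, let $E_2=\{\eta\sum_{t<\tau}\zeta_t>V\}$. By orthogonality of martingale differences,

$$
\mathbb P(E_2)\le32\eta^2Tdn/V^2\le352\,\eta n/\kappa .
$$

Third, let $E_3=\{Q_\tau(y)>M\}$. Let $\tau'$ be the minimum of $\tau$ and the first time that $Q_t(y)>M$. For $t<\tau'$, we have $y\in S\subseteq K_t$ and $Q_t(y)\le M$. Summing Lemma 3 gives

$$
\mathbb EQ_{\tau'}(y)\le T+3\,\mathbb EH_\tau+132nT\le134nT .
$$

Since $E_3$ implies $Q_{\tau'}(y)>M$, we obtain $\mathbb P(E_3)\le134nT/M$.

Fourth, let $E_4=\{Q_\tau(y)\le M,\ \log\det C_\tau\le-4V\}$. Conditioning on the run and applying (4),

$$
\mathbb P(E_4)\le e^LM^{d/2}e^{-2V}\le e^{-V}\le\eta .
$$

Suppose now that no round $t<T$ is successful and that neither $E_1$ nor $E_2$ occurs. Lemma 2(ii) gives $H_T\ge\kappa T/2$, and therefore $H_\tau\ge\kappa T/2$. By Lemma 3,

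$$
\log\det C_\tau\le-\eta\kappa T/2+V\le-4V .
$$

So $E_3$ or $E_4$ occurs. By (5), the four probabilities sum to at most $\delta$ when $c$ is small enough. ∎

The proof never compares the sets $K_t$ of different rounds. It therefore allows an adversary to choose a new quasi-convex objective $f_t$, with null level sets, before each round. It suffices that every $f_t$ is at most $f_0$ on a common set of initial probability at least $e^{-L}$. The conclusion is then that $f_t(m_{t+1})\le f_0$ for some $t<T$. The proof also applies to the population limit, with $n=1$ and $\kappa=p(1-p)$, because the sampling errors vanish there.

We turn to CMA-ES. Its update adds the outer product of the mean shift to the covariance, so the determinant no longer measures progress.

**Theorem 2.** *Suppose also that some sublevel set $\mathcal X\supseteq S$ satisfies $P_0(\mathcal X)\ge2/3$, and that $Q_0\le R^2$ on $\mathcal X$. There is a constant $c_1$ with the following property. Let $\delta\in(0,1)$ and $J\ge c_1(L+d^2+R^2)/\delta$, and take*

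$$
\alpha=J^{-3},\qquad \eta=2J^{-13},\qquad \mu\ge J^{50},\qquad N=2\mu+1 .
$$

*Then, with probability at least $1-\delta$, Algorithm 1 with update (2) has a successful round $t\le J^{16}$.*

The added assumption describes a bounded search domain. It holds with $R^2=3d$ when one minimizes over $\{Q_0\le3d\}$ and ranks outside points last, in order of $Q_0$. The exponents are chosen to keep the proof short and have not been optimized.

*Proof.* Keep the normalization and notation above, and take $c_1$ large. Put $\theta=J^{-10}$ and $\varepsilon=J^{-15}$, so that $\eta=2\theta\alpha$. Let $T=\lceil25(d+1)J^2/\eta\rceil\le J^{16}$. Define

$$
\Phi_t(y)=\theta Q_t(y)+\log\det C_t,\qquad D_t(y)=\beta_t+\langle b_t,\,A_t^{-1}(y-m_t)-b_t\rangle .
$$

Let $z_i=A_t^{-1}(x_i-m_t)$ be the standardized elites, with average $\bar z_t$. Put $\hat G_t=\mu^{-1}\sum_i z_iz_i^\top-I$, whose conditional mean is $G_t=b_tb_t^\top-B_t$. Let $\mathcal E$ be the event that, for all $t\le T$,

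$$
|p_t-\tfrac12|\le\varepsilon,\qquad\|\bar z_t-b_t\|\le\varepsilon,\qquad\|\hat G_t-G_t\|_F\le\varepsilon .
$$

The first error has second moment at most $1/\mu$. When $p_t\ge1/3$, the other two have conditional second moments at most $d/\mu$ and $9d^2/\mu$. Hence

$$
\mathbb P(\mathcal E^c)\le11d^2(T+1)/(\mu\varepsilon^2)\le\delta .
$$

**Lemma 4.** *On $\mathcal E$, if $t<T$, $y\in K_t$ and $\theta Q_t(y)\le J$, then*

$$
\Phi_{t+1}(y)\le\Phi_t(y)-\tfrac\eta2D_t(y)+c_2\eta J^{-3}.
$$

**Lemma 5.** *On $\mathcal E$, we have $\mathcal X\supseteq K_0\supseteq K_1\supseteq\dots\supseteq K_T$.*

Assume, for a contradiction, that $\mathcal E$ holds and no round $t\le T$ is successful. Then every $K_t$ with $t\le T$ contains $S$. We first show that

$$
\Phi_t\le2\text{ on }S\quad\Longrightarrow\quad\log\det C_t\ge2-J. \tag{6}
$$

Let $w=2-\log\det C_t$. The hypothesis gives $S\subseteq\{Q_t\le w/\theta\}$, so (4) yields $w\le2+2L+d\log(w/\theta)$. If $w>J$, the right side is at most $2+2L+11d\sqrt w$, which is less than $w$. This proves (6).

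Next, we show by induction that

$$
\Phi_t\le1+c_2\eta tJ^{-3}\le2\quad\text{on }K_t\qquad(t\le T).
$$

For $t=0$, this follows from $\theta R^2\le1$. If it holds at time $t$, then (6) gives $\theta Q_t\le J$ on $K_t$. Lemma 4 and $D_t\ge0$ give the required bound for $\Phi_{t+1}$ on $K_t$, which contains $K_{t+1}$. Applying (6) again shows that $\Phi_{t+1}$ takes values in $[2-J,2]$ on $K_t$.

The function $D_t$ may vanish at an individual point, so we average it over $K_t$ with respect to volume. It is affine and nonnegative on $K_t$, and equals $\beta_t\ge1/3$ at $y_0=m_t+A_tb_t\in K_t$. For $s\in[0,1]$, it is therefore at least $s/3$ on $sy_0+(1-s)K_t$. This subset has relative volume $(1-s)^d$. Integrating over $s$, the average of $D_t$ is at least $1/(3(d+1))$.

Let $\bar\Phi_t$ be the average of $\Phi_t$ over $K_t$. By Lemma 4, the average of $\Phi_{t+1}$ over $K_t$ is at most $\bar\Phi_t-\eta/(12(d+1))$. Restricting to $K_{t+1}$ changes this average by at most $J(1-\operatorname{vol}K_{t+1}/\operatorname{vol}K_t)$. Consequently,

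$$
\bar\Phi_{t+1}\le\bar\Phi_t-\frac{\eta}{12(d+1)}+J\log\frac{\operatorname{vol}K_t}{\operatorname{vol}K_{t+1}} .
$$

We have $\operatorname{vol}K_0\le(2R)^d$ and $\operatorname{vol}K_T\ge\operatorname{vol}S\ge e^{-L}$, so the logarithms sum to at most $J$. Summing over $t<T$ gives $\eta T/(12(d+1))\le J+J^2$. This contradicts the choice of $T$. ∎

## 5 Analytical Illustration

We now show that one function of two coordinates forces both the small smoothing rate and the quadratic dependence on $L$ in Theorem 1. Let $d\ge2$, $m_0=e_1$ and $C_0=I$. In this section, $x_1$ and $x_2$ denote coordinates. Put $\epsilon=200e^{-L}$ and $W=\{x_1>0,\ |x_2|\le\epsilon x_1\}$, and define

$$
f(x)=\begin{cases}-1/x_1,&x\in W,\\ \arctan(|x_2|/x_1),&x_1>0,\ x\notin W,\\ 2-x_1,&x_1\le0.\end{cases} \tag{7}
$$

This ranking minimizes $x_1$ over a thin wedge, with feasible points first. Its sublevel sets are truncated wedges, wedges and half-spaces, and its level sets are null.

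Take $S=\{f\le-4\}=W\cap\{x_1\le1/4\}$. In the first two coordinates, $S$ has area $\epsilon/16$. When $\epsilon\le1$, the initial density on it exceeds $0.09$. Thus $P_0(S)\ge e^{-L}$.

**Theorem 3.** *Fix $p\in(0,1/2]$ and let $L$ be sufficiently large in terms of $p$. Run the population limit of (1) on (7), with any $\eta\in(0,1/2]$. Then $m_t\notin S$ for all $t\le p^3L^2/64$. If $\eta\ge32/(p^3L)$, then $m_t\notin S$ for every $t$.*

Combine this with Theorem 1, for fixed $p$ and $L\ge d\ge2$. In the population limit, the largest smoothing rate that works for all instances is $\tilde\Theta(1/L)$. The best worst-case number of rounds is $\tilde\Theta(L^2)$. In particular, no fixed rate works at every accuracy.

*Proof.* Selection that depends only on a projection leaves the orthogonal Gaussian component unchanged, as in the proof of [24, Lemma 2]. Together with symmetry in $x_2$, this gives

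$$
m_t=\nu_te_1,\qquad C_t=\operatorname{diag}(\sigma_t^2,s_t^2,1,\dots,1),\qquad b_t=g_te_1,\qquad\beta_t\le2 .
$$

By Lemma 2(i), both $\sigma_t$ and $s_t$ are nonincreasing and lie in $[e^{-\eta t},1]$. The next lemma bounds how far the mean can move back toward the apex.

**Lemma 6.** *The sequence $\nu_t-2\sigma_t/(p\eta)$ is nondecreasing.*

Let $T_1=\lfloor\min(L/(2\eta),L^2)\rfloor$ and $\varrho_t=\nu_t/\sigma_t$. We claim that, for $t\le T_1$,

$$
1\le\nu_t\le1+2t,\qquad\varrho_t^2\ge1+pt. \tag{8}
$$

This holds at $t=0$. Suppose it holds at some $t<T_1$. Then $P_t(x_1>0)>1/2\ge p$, whereas

$$
P_t(W)\le\epsilon(\nu_t+\sigma_t)/s_t\le200(2+2L^2)e^{-L/2}<p .
$$

So the selected set is an untruncated wedge with apex at the origin.

In standardized coordinates, this wedge is invariant under dilations about $a=-\varrho_te_1$. Identity (9) in Section 7.2, with $\chi=1$, gives $D(a)=0$. Equivalently, $g_t(\varrho_t+g_t)=\beta_t$. The new mean has positive first coordinate, so $\varrho_t+g_t>0$, and hence $0<g_t\le\sqrt2$. Thus $\nu_{t+1}\in[\nu_t,\nu_t+2]$. By Lemma 2(ii),

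$$
\varrho_{t+1}^2\ge(\varrho_t+g_t)^2\ge\varrho_t^2+\beta_t\ge\varrho_t^2+p .
$$

This proves (8). In particular, $m_t\notin S$ for $t\le T_1$.

If $\eta<32/(p^3L)$, then $T_1\ge\lfloor p^3L^2/64\rfloor$, as required. Otherwise,

$$
\varrho_{T_1}^2\ge pL/(2\eta)\ge16/(p\eta)^2 .
$$

Lemma 6 then gives $\nu_t\ge\nu_{T_1}-2\sigma_{T_1}/(p\eta)\ge\nu_{T_1}/2\ge1/2$ for all $t\ge T_1$. The mean never enters $S$. ∎

## 6 Conclusion

Convex sublevel sets and the absence of plateaus suffice for the smoothed cross-entropy method to run in polynomial time. On bounded domains, the same holds for rank-$\mu$ CMA-ES with equal weights and a large population.

Several questions remain. Theorem 2 does not cover small populations, unequal weights or the default learning rates of CMA-ES. Its proof needs the selected regions to be nested, which can fail in those settings. Evolution paths and step-size control are also outside the analysis. Finally, Theorem 3 concerns the population limit, and we have not shown that the factor $1+d/\mu$ in Theorem 1 is necessary.

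## 7 Appendices

### 7.1 Proof of Lemma 1

Condition on the earlier rounds. The distribution function $F$ of $f$ under $P_t$ is continuous. So the values of $F\circ f$ at the samples are independent and uniform, and $p_t$ is their $(\mu+1)$-st order statistic. This gives the Beta law and the stated moment.

Now condition on the index and location of the $(\mu+1)$-st best sample, and on the set of elite indices. The resulting constraint on the other samples is a product event: each elite lies in $K_t$, and each remaining sample lies outside it. The elites are therefore independent with law $P_t(\cdot\mid K_t)$. This law depends on the new conditioning only through $v_t$. ∎

### 7.2 Proof of Lemma 2

*(i)* Prékopa's theorem [25] states that marginals of log-concave functions are log-concave. Hence

$$
w\mapsto\log\mathbb Ee^{\langle w,Z\rangle}-\|w\|^2/2=\log\gamma(K-w)-\log p
$$

is concave. At zero, its value is $0$, its gradient is $b$, and its Hessian is $-B$. This gives $B\succeq0$ and the exponential bound. The bound $B\preceq I$ is immediate.

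For the other parts we use dilations. For a Lipschitz function $\chi$ and a point $q$, define

$$
\Lambda_q(\chi)=\mathbb E\big[\chi(Z)\,(d-\langle Z,Z-q\rangle)+\langle\nabla\chi(Z),Z-q\rangle\big].
$$

A change of variables and dominated convergence give

$$
\frac{d}{ds}\Big|_{s=1}\int_{q+s(K-q)}\chi\varphi
=\frac{d}{ds}\Big|_{s=1}s^d\!\int_K(\chi\varphi)(q+s(z-q))\,dz
=p\,\Lambda_q(\chi). \tag{9}
$$

Direct calculation gives $\Lambda_q(1)=D(q)$. If $q\in K$, then $q+s(K-q)\subseteq K$ for $s\in[0,1]$. Therefore

$$
\Lambda_q(\chi)\ge0\qquad\text{whenever }q\in K\text{ and }\chi\ge0. \tag{10}
$$

*(ii)* Let $\{\langle e,z\rangle\le h\}$, with $\|e\|=1$, be a half-space containing $K$. The variable $h-\langle e,Z\rangle$ is nonnegative and has density at most $1/(p\sqrt{2\pi})$. Its mean therefore satisfies

$$
h-\langle e,b\rangle\ge\rho:=p\sqrt{\pi/2}. \tag{11}
$$

So $K$ contains the open ball of radius $\rho$ about $b$. By convexity, $b+(1+s)(K-b)$ contains the open $s\rho$-neighborhood of $K$ for every $s>0$.

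The Gaussian isoperimetric inequality [26] implies that the $r$-neighborhood of a set of measure $p$ has measure at least $p+r\sqrt{2/\pi}\min(p,1-p)-o(r)$ as $r\downarrow0$. Apply (9) with $q=b$ and $\chi=1$. Since $D(b)=\beta$, this gives $p\beta\ge p\min(p,1-p)$.

*(iii)* The inequality is (10) with $\chi=1$. The identity follows by expanding $\|a\|^2=\|u+b\|^2$.

*(iv)* Assume $u\ne0$, and put $\xi(z)=\langle u,z-b\rangle/\|u\|$. From the definition of $\Lambda$,

$$
\Lambda_b(\xi)-\Lambda_a(\xi)=\|u\|-\mathbb E[\xi(Z)\langle Z,u\rangle]=u^\top Bu/\|u\| .
$$

Let $\chi_\pm=\max(\pm\xi-\lambda,0)$. The functions $\lambda-\xi+\chi_+$ and $\lambda+\xi+\chi_-$ are nonnegative. Apply (10) to the first at $b$ and to the second at $a$. This gives

$$
u^\top Bu/\|u\|\le\lambda\beta+\lambda D(a)+\Lambda_b(\chi_+)+\Lambda_a(\chi_-).
$$

It remains to bound the last two terms. For $q\in\{a,b\}$, the Cauchy–Schwarz inequality gives

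$$
|\Lambda_q(\chi_\pm)|\le\mathbb P(|\xi(Z)|>\lambda)^{1/2}\,\Big\|\,|\xi(Z)|\big(d+\|Z\|\,\|Z-q\|\big)+\|Z-q\|\,\Big\|_{L^2}.
$$

By (iii), $\|u\|^2+\|b\|^2\le2M$. By (i), the $L^6$ norms of $\xi(Z)$ and $\|Z-b\|$ are $O(1)$ and $O(\sqrt d)$. Hölder's inequality thus bounds the second factor by $O(M)$. By (i), the first factor is at most $\sqrt2\,M^{-c_0^2/4}$. Since $M\ge2$, each term is at most $1/2$ when $c_0$ is large enough. ∎

### 7.3 Proof of Lemma 3

All expectations are conditional on $\mathscr G_t$, and we drop the index $t$. Let $\bar z$ and $\hat\Sigma$ be the mean and unbiased sample covariance of the standardized elites $z_1,\dots,z_\mu$. Put $\hat B=I-\hat\Sigma$ and $e=\bar z-b$. By Lemmas 1 and 2(i),

$$
\mathbb E\hat B=B,\qquad\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le d/\mu .
$$

The matrix $\hat\Sigma$ is the average of $YY^\top$ over pairs $i<j$, where $Y=(z_i-z_j)/\sqrt2$. The variance of a U-statistic of order two is at most $2/\mu$ times that of its kernel [27]. Lemma 2(i) gives $\mathbb P(|\langle w,Y\rangle|>s\|w\|)\le2e^{-s^2/2}$, and so $\mathbb E\langle w,Y\rangle^4\le16\|w\|^4$. Applying the variance bound coordinatewise, together with Cauchy–Schwarz,

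$$
\mathbb E\|\hat Bw\|^2\le(1+32d/\mu)\|w\|^2,\qquad\operatorname{Var}(\operatorname{tr}\hat B)\le32d^2/\mu. \tag{12}
$$

The new covariance is $AUA$, where $U=I-\eta\hat B\succeq I/2$. Since $\log\det U\le-\eta\operatorname{tr}\hat B$, the second claim holds with $\zeta=\beta-\operatorname{tr}\hat B$.

For the first claim, let $a=A^{-1}(y-m)$ and $u=a-b$. Then $Q_{t+1}(y)=(u-e)^\top U^{-1}(u-e)$. We have $\|U^{-1}\|\le2$ and

$$
U^{-1}=I+\eta\hat BU^{-1}=I+\eta\hat B+\eta^2\hat BU^{-1}\hat B .
$$

Use the second expression for $u^\top U^{-1}u$ and the first for the cross term. This gives

$$
Q_{t+1}(y)\le\|u\|^2+\eta\,u^\top\hat Bu-2\langle u,e\rangle+4\eta^2\|\hat Bu\|^2+4\|e\|^2 .
$$

Lemma 2(iii) gives $\|u\|^2\le2M$. With $\lambda=c_0\sqrt{\log M}$, the hypothesis on $M$ yields $\eta\|u\|\le\eta\lambda\|u\|\le1$. Lemma 2(iv) then gives $\eta\,u^\top Bu\le D(a)+\beta+1$. Taking expectations and using (12) and Lemma 2(iii),

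$$
\mathbb EQ_{t+1}(y)\le\|a\|^2+3\beta-D(a)+5+132d/\mu\le Q_t(y)+3\beta+132n .
$$

This proves the first claim. ∎

### 7.4 Proof of Lemma 4

Drop the index $t$, and let $a=A^{-1}(y-m)$, so that $\|a\|^2\le J^{11}$. Since $p\ge1/3$, we have $0\preceq I+G=\mathbb EZZ^\top\preceq3I$. Thus $\|b\|^2\le3$, $\|G\|\le2$, and $\|\bar z\|,\|\hat G\|\le3$. The new covariance is $AUA$ with $U=I+\eta\hat G$, and

$$
Q_{t+1}(y)=(a-\alpha\bar z)^\top U^{-1}(a-\alpha\bar z)
=\|a\|^2-2\alpha\langle a,\bar z\rangle-\eta\,a^\top\hat Ga+O(\alpha^2+\eta^2\|a\|^2).
$$

Multiply by $\theta$, and use $2\theta\alpha=\eta$ and $\log\det U\le\eta\operatorname{tr}\hat G$. Replacing $\bar z$ and $\hat G$ by $b$ and $G$ costs at most $\eta\varepsilon(\|a\|+J+\sqrt d)$. Since $\operatorname{tr}G-\langle a,b\rangle=-D(a)$,

$$
\Phi_{t+1}(y)-\Phi_t(y)\le\eta\big(-D(a)-\theta\,a^\top Ga+O(J^{-3})\big).
$$

With $u=a-b$, we have $-a^\top Ga\le a^\top Ba\le2u^\top Bu+6$. Apply Lemma 2(iv) with $M=J^{11}$. Here $\theta\lambda\|u\|=O(J^{-9/2}\sqrt{\log J})\le J^{-4}$. Therefore

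$$
-\theta\,a^\top Ga\le2J^{-4}(D(a)+d+1)+6\theta\le D(a)/2+O(J^{-3}).
$$

Substituting this bound proves the lemma. ∎

### 7.5 Proof of Lemma 5

Strict and weak sublevel sets of $f$ are totally ordered by inclusion. Since $P_0(K_0)<2/3$, we have $K_0\subseteq\mathcal X$. For the other inclusions, it suffices to show that $P_{t+1}(K_t)>1/2+\varepsilon$, because $P_{t+1}(K_{t+1})\le1/2+\varepsilon$.

Use the notation of Section 7.4. Apply Jensen's inequality to the likelihood ratio $dP_{t+1}/dP_t$ under $P_t(\cdot\mid K_t)$. This gives

$$
\log\frac{P_{t+1}(K_t)}{p_t}\ge\frac12\operatorname{tr}\big((I-U^{-1})(I+G)\big)-\frac12\log\det U+\alpha\,\bar z^\top U^{-1}b-\frac{\alpha^2}{2}\bar z^\top U^{-1}\bar z .
$$

We have $\|I-U^{-1}-\eta\hat G\|=O(\eta^2)$, $\log\det U\le\eta\operatorname{tr}\hat G$, and $U^{-1}\succeq I/2$. So the right side is at least

$$
\frac\eta2\|G\|_F^2+\frac\alpha4\|b\|^2-O(d\eta^2+\varepsilon).
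$$

By Lemma 2(ii), $\|b\|^2-\operatorname{tr}G=\beta\ge1/3$. Hence $\|b\|^2\ge1/6$ or $\|G\|_F^2\ge1/(36d)$. In either case, the last display is at least $\eta/(72d)-O(J^{-15})\ge J^{-14}$. It follows that

$$
P_{t+1}(K_t)\ge(1/2-\varepsilon)(1+J^{-14})>1/2+\varepsilon ,
$$

as required. ∎

### 7.6 Proof of Lemma 6

Drop the index $t$. We first show that $-g\le B_{11}/p$.

If the selected set is a half-space or an untruncated wedge, the probability of selection is nondecreasing in the first coordinate. Then $g\ge0$, and the inequality holds.

For a truncated wedge, the first standardized coordinate $Z_1$ has a density $q(z)\propto e^{-z^2/2}w(z)$ on a bounded interval $(z_-,z_+)$. Here $w(z)$ is the standard Gaussian measure of a centered interval of length proportional to $z-z_-$. Thus $w$ is increasing and concave, and $w(z_-)=0$. The function $\psi=w'/w$ is nonnegative and decreasing, and $q'=(\psi-z)q$.

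Integrating the derivatives of $q(z)$ and $(z-g)q(z)$ gives

$$
q(z_+)=\mathbb E\psi(Z_1)-g\ge-g,
$$

$$
(z_+-g)\,q(z_+)=1-\operatorname{Var}Z_1+\operatorname{Cov}(Z_1,\psi(Z_1))\le B_{11}.
$$

By (11), $z_+-g\ge p$. Hence $-g\le B_{11}/p$.

Finally, $\sigma_{t+1}=\sigma_t\sqrt{1-\eta B_{11}}\le\sigma_t(1-\eta B_{11}/2)$. Therefore

$$
\nu_{t+1}-\nu_t=\sigma_tg\ge-\frac{\sigma_tB_{11}}{p}\ge\frac{2}{p\eta}(\sigma_{t+1}-\sigma_t),
$$

which is the claimed monotonicity. ∎
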